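# Beyond Slow Internal Growth: Optimal PAC Bounds and a Sharp Converse for Scenario Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

A scenario decision algorithm returns a decision that satisfies $m$ sampled constraints. It fails if this decision violates a new constraint with probability above $\epsilon$. Berger and Jungers bounded the failure probability by $2\tau(2m)e^{-\epsilon m/4}$, where $\tau$ is the internal growth function. They deduced that sub-exponential ("slow") internal growth implies the PAC property, and asked whether the converse holds. We strengthen their theorem in three ways. First, we give a bound that is at most $2\tau(\lceil m/(1-\epsilon)\rceil)(1-\epsilon)^m$. For small failure probabilities, it is asymptotically optimal, including the leading constant, under every prescribed growth bound larger in order than $n\ln n$. Second, we cover exponential growth: if $\tau$ grows like $\beta^n$, the limiting risk is at most $\beta-1$, and this value is attained. Third, we prove that a stable, order-independent algorithm has slow internal growth if and only if its failure probability is at most $(1-\epsilon)^me^{o(m)}$ for every $\epsilon$. For each $\beta\in(1,2)$, we find the best decay rate that such an algorithm can have at small $\epsilon$. The scenario programs attaining it are PAC, which answers the question of Berger and Jungers in the negative.

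## 1 Introduction

In control, planning and learning, a decision must often comply with a random constraint whose law is known only through data. The scenario approach enforces the constraint on $m$ independent samples (Campi & Garatti, 2008; Alamo et al., 2009). The *risk* of the resulting decision is the probability that it violates a fresh constraint. An algorithm is *PAC* if its risk tends to zero in probability, uniformly over all laws.

The classical sufficient conditions are finite VC dimension and the existence of a compression scheme. Berger & Jungers (2026) unified them through the *internal growth function* $\tau(n)$. This function counts the satisfaction patterns that the algorithm can produce on $n$ constraints when its inputs come from those same constraints. Their main theorem states that, for $\epsilon m\ge8$, the risk exceeds $\epsilon$ with probability at most $2\tau(2m)e^{-\epsilon m/4}$. Hence sub-exponential internal growth implies PAC. They proved the converse for stable monotone algorithms and left the general case open.

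In this paper, we determine how much the internal growth says about the risk. We start by isolating a smaller count, the *closed growth* (Section 3). We then prove a new confidence bound, and show that the limiting risk is at most $\beta-1$, where $\beta=\limsup_n\tau(n)^{1/n}$ (Section 4). The case $\beta=1$ recovers the criterion of Berger and Jungers. Both results have matching lower bounds (Section 5). Next, we turn to the converse (Section 6). Slow internal growth is not necessary for PAC, even for scenario programs. For stable order-independent algorithms, it is instead equivalent to a stronger property: the failure probability decays at least at the rate $(1-\epsilon)^m$ that governs the testing of one fixed decision. We also compute the smallest possible loss in this rate as a function of $\beta$. Two examples compare the new guarantees with the earlier ones (Section 7).

### Related works

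Confidence bounds based on growth functions usually rest on symmetrization with a second sample. For a class with growth function $\Pi$, Blumer et al. (1989) obtain $2\Pi(2m)2^{-\epsilon m/2}$. Komlós et al. (1992) let the total size $n>m$ of the two samples vary and obtain $2\Pi(n)(1-m/n)^{(n-m)\epsilon-1}$. See also Shawe-Taylor et al. (1993) and Leboeuf et al. (2021). Versions for sample-dependent classes and for specific algorithms appear in Cannon et al. (2002) and Herbrich & Williamson (2002). Even with the best $n$, the bound of Komlós et al. can lose a constant factor in the sample size (Section 7.2). Theorem 2 shows that our bound leaves no such room.

Our upper bounds use moments of the risk. Lemma 1 is a form of the double counting behind the sampling identities of Clarkson & Shor (1989) and Gärtner & Welzl (2001), and moment arguments are also central in Campi & Garatti (2008). Our lower bounds use random set systems, as do those of Komlós et al. (1992). The additional task here is to control the internal growth at all sizes simultaneously.

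Other sharp results use different information. Calafiore (2026) gives exact bounds in terms of the size of a subsample that determines the decision. Haghifam et al. (2022) characterize vanishing risk by a distribution-dependent information quantity. Berger & Jungers (2025) show that neither finite VC dimension nor compression is necessary for PAC.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $X^*$ for the set of finite tuples over $X$. For $\boldsymbol x\in X^n$ and $I\subseteq[n]$, $\boldsymbol x_I$ is the subtuple indexed by $I$, in its original order. We use $0^0=1$.

## 2 Problem statement

### 2.1 Scenario decision algorithms and their risk

Following Berger & Jungers (2026), we identify a decision with the set of constraints that it satisfies.

**Definition 1.** A *scenario decision algorithm* on a nonempty constraint space $X$ is a map $A:X^*\to2^X$ such that $A(\boldsymbol x)$ contains every entry of $\boldsymbol x$.

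We assume that singletons are measurable and that the relation $y\in A(\boldsymbol x)$ is jointly measurable. For a probability measure $\mu$ and $\boldsymbol x\sim\mu^m$, the risk is $R_m=1-\mu(A(\boldsymbol x))$.

**Definition 2.** The *failure probability*, *decay factor* and *limiting risk* of $A$ are
$$\Delta(m,\epsilon)=\sup_\mu\mathbb P(R_m>\epsilon),\qquad D(\epsilon)=\limsup_{m\to\infty}\Delta(m,\epsilon)^{1/m},$$
$$r_\infty=\inf\{\epsilon\in(0,1]:\Delta(m,\epsilon)\to0\text{ as }m\to\infty\}.$$
The algorithm is *PAC* if $r_\infty=0$.

### 2.2 Stability and scenario programs

**Definition 3.** The algorithm $A$ is:

- *set-based* if its output depends only on the set $T$ of entries of its input, in which case we write $A(T)$;
- *stable* if $y\in A(\boldsymbol x)$ implies $A(\boldsymbol x,y)=A(\boldsymbol x)$;
- a *scenario program* if it returns the cheapest decision containing the input, from a fixed family of decisions with distinct costs.

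Scenario programs are stable and set-based. A stable algorithm that ignores the order of its input is set-based, since repeated entries can be moved to the end and removed. The monotone algorithms of Berger & Jungers (2026) are also set-based.

### 2.3 The internal growth

**Definition 4** (Berger & Jungers, 2026)**.** The *internal growth function* of $A$ is
$$\tau(n)=\max_{|S|\le n}\rho(S),\qquad\text{where }\rho(S)=|\{A(\boldsymbol x)\cap S:\boldsymbol x\in S^*\}|.$$

We set $\beta=\limsup_n\tau(n)^{1/n}\in[1,2]$. *Slow internal growth* means $\beta=1$. We study two problems.

**Problem 1.** Find the best guarantees on $\Delta$ and $r_\infty$ that follow from an upper bound on $\tau$.

**Problem 2.** Decide whether PAC implies slow internal growth. If not, identify the property of the risk that slow internal growth characterizes.

## 3 The closed growth

Several of our results need only the patterns that reproduce the input from which they were computed. For $\boldsymbol x\in X^n$ and $I\subseteq[n]$, let
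$$\mathsf{sat}(I)=\{i\in[n]:x_i\in A(\boldsymbol x_I)\}.$$
We have $I\subseteq\mathsf{sat}(I)$, and for fixed $\boldsymbol x$ the map $\mathsf{sat}$ takes at most $\tau(n)$ values.

**Definition 5.** The index set $I$ is *closed* if $\mathsf{sat}(I)=I$. The *closed growth function* $\phi(n)$ is the maximum number of closed index sets over $\boldsymbol x\in X^n$. We set $\gamma=\limsup_n\phi(n)^{1/n}$.

For a set-based algorithm, we also say that $T\subseteq S$ is *closed in $S$* if $A(T)\cap S=T$.

**Proposition 1.** *For $n\ge1$, we have $1\le\phi(n)\le\tau(n)$. If $A$ is set-based, then $\phi(n)$ is the maximum number of closed subsets of a set of size at most $n$. If $A$ is also stable, then $\phi(n)=\tau(n)$.*

*Proof.* The set $[n]$ is closed, and every closed index set is a value of $\mathsf{sat}$. This gives the first claim.

If $A$ is set-based and $S$ is the set of entries of $\boldsymbol x$, then $T\mapsto\{i:x_i\in T\}$ is a bijection from the closed subsets of $S$ to the closed index sets. This gives the second claim.

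Finally, let $A$ also be stable, let $T\subseteq S$, and put $T'=A(T)\cap S$. Adding the elements of $T'\setminus T$ one at a time does not change the output. Hence $A(T')\cap S=T'$, so every pattern counted by $\rho(S)$ is closed. □

For algorithms that are not stable, $\phi$ can be bounded while $\tau$ is exponential (Section 7.1).

## 4 Growth bounds the risk

For $1\le m\le n$, $\epsilon\in(0,1)$ and a function $G:\mathbb N\to[1,\infty)$, define
$$W_{m,n}(u)=\sum_{j=0}^{n-m}\binom{m+j-1}{j}u^j,\qquad B(m,\epsilon;G)=\inf_{n\ge m}\frac{G(n)}{W_{m,n}(\epsilon)}.$$
Splitting according to the time of the $m$-th success in independent trials gives
$$(1-\epsilon)^mW_{m,n}(\epsilon)=\mathbb P\big(\mathrm{Bin}(n,1-\epsilon)\ge m\big).\tag{1}$$

**Theorem 1.** *Every scenario decision algorithm has the following properties.*

*i) For all $m\ge1$ and $\epsilon\in(0,1)$,*
$$\Delta(m,\epsilon)\le B(m,\epsilon;\tau)\le2\,\tau\!\left(\left\lceil\frac m{1-\epsilon}\right\rceil\right)(1-\epsilon)^m.$$

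*ii) The limiting risk satisfies $r_\infty\le\gamma-1\le\beta-1$.*

*iii) If $\gamma=1$, then $D(\epsilon)\le1-\epsilon$ for all $\epsilon\in(0,1)$.*

*Remark 1.* Since $B$ is nonincreasing in $\epsilon$, part i) implies $\Delta(m,\epsilon)\le2\tau(2m)\max\{1-\epsilon,\frac12\}^m$. For all $m$ and $\epsilon$, this is smaller than both $2\tau(2m)e^{-\epsilon m/4}$ and $2\tau(2m)2^{-\epsilon m/2}$.

### Proof of Theorem 1

Fix $\mu$ and let $\boldsymbol x\sim\mu^n$. If $I,J\subseteq[n]$ are disjoint, with $|I|=m$ and $|J|=j$, then conditioning on $\boldsymbol x_I$ gives
$$\mathbb P\big(\mathsf{sat}(I)\cap J=\emptyset\big)=\mathbb E R_m^j.\tag{2}$$
This holds even if $A$ depends on the order of its input. We sum (2) in two ways.

**Lemma 1.** *For $m\ge1$ and $j\ge0$, we have $\binom{m+j}{j}\mathbb ER_m^j\le\phi(m+j)$.*

*Proof.* Take $n=m+j$ and $J=[n]\setminus I$ in (2). The left-hand side of the claim is then the expected number of closed index sets of size $m$. □

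**Lemma 2.** *For $1\le m\le n$, we have $\mathbb E\,W_{m,n}(R_m)\le\tau(n)$.*

*Proof.* Call an $m$-element set $I\subseteq[n]$ *leading* if it consists of the $m$ smallest elements of $\mathsf{sat}(I)$. A leading set can be recovered from $\mathsf{sat}(I)$, so there are at most $\tau(n)$ of them.

There are $\binom{m+j-1}{j}$ sets $I$ with $|I|=m$ and $\max I=m+j$. Such a set is leading exactly when $\mathsf{sat}(I)$ avoids $[m+j]\setminus I$. By (2), this has probability $\mathbb ER_m^j$. Thus the expected number of leading sets is $\mathbb E\,W_{m,n}(R_m)$. □

*Proof of Theorem 1.* The function $W_{m,n}$ is positive and nondecreasing on $[0,1]$. Lemma 2 and Markov's inequality therefore give the first inequality in i).

Every median of $\mathrm{Bin}(n,p)$ lies between $\lfloor np\rfloor$ and $\lceil np\rceil$ (Kaas & Buhrman, 1980). For $n=\lceil m/(1-\epsilon)\rceil$, the probability in (1) is thus at least $\frac12$. This gives the second inequality.

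Next, fix $\alpha>0$ and take $j=\lceil\alpha m\rceil$. Lemma 1 gives $\Delta(m,\epsilon)\le\phi(m+j)\big/\big(\binom{m+j}{j}\epsilon^j\big)$. By Stirling's formula, $\binom{m+j}{j}^{1/m}\to(1+\alpha)^{1+\alpha}/\alpha^\alpha$. Hence
$$D(\epsilon)\le\left(\frac{\gamma}{1+\alpha}\right)^{1+\alpha}\left(\frac\alpha\epsilon\right)^\alpha.$$
With $\alpha=\epsilon$, we get $D(\epsilon)<1$ whenever $\epsilon>\gamma-1$, which proves ii). With $\gamma=1$ and $\alpha=\epsilon/(1-\epsilon)$, the right-hand side equals $1-\epsilon$, which proves iii). □

## 5 Optimality of the bounds

We give two lower bounds. The first matches Theorem 1 i) at each sample size. The second uses one scenario program and one measure for all sample sizes.

Both use the Chernoff bound: if $Z$ is a sum of independent $[0,1]$-valued variables and $t>0$, then
$$\mathbb P(Z\ge z)\le\exp\big((e^t-1)\mathbb EZ-tz\big).\tag{3}$$
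They also share the following random decision.

**Lemma 3.** *Let $m\ge1$, $\epsilon\in(0,1)$, $q=1-\epsilon$, and let $N\ge32m^5/q$ be an integer. Let $C\subseteq[N]$ contain each element independently with probability $p=q(1-\frac1{2m^2})$. Call $C$ small if $|C|<qN$.*

*i) If $T\subseteq[N]$ and $|T|=m$, then $\mathbb P(T\subseteq C\text{ and }C\text{ is small})\ge(1-\frac1{2m})^2q^m$.*

*ii) If $S\subseteq[N]$ and $|S|=n\ge m$, then $\mathbb P(|C\cap S|\ge m)\le q^mW_{m,n}(\epsilon)$.*

*Proof.* Bernoulli's inequality gives $\mathbb P(T\subseteq C)=p^m\ge(1-\frac1{2m})q^m$. Given $T\subseteq C$, the size $|C|$ has variance at most $qN$ and mean at most $m+pN\le qN-qN/(4m^2)$. By Chebyshev's inequality, $C$ is then not small with probability at most $16m^4/(qN)\le\frac1{2m}$. This proves i). Part ii) follows from $p\le q$ and (1). □

### 5.1 The confidence bound

Let $\Delta_G(m,\epsilon)$ be the supremum of $\Delta(m,\epsilon)$ over all constraint spaces and algorithms with $\tau(n)\le G(n)$ for every $n$. This is the best guarantee that can be deduced from $\tau\le G$.

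**Theorem 2.** *Let $G:\mathbb N\to[1,\infty)$ be nondecreasing with $G(n)/(n\ln n)\to\infty$, and write $B=B(m,\epsilon;G)$. As $m\to\infty$, uniformly over $\epsilon\in(0,1-\frac1m]$,*
$$(1-o(1))\,(1-e^{-B})\le\Delta_G(m,\epsilon)\le\min\{1,B\}.$$
*In particular, $\Delta_G(m,\epsilon)/B\to1$ whenever $B\to0$.*

*Proof.* The upper bound is Theorem 1 i). We prove the lower bound in three steps.

1\) *Construction.* Let $\omega=\inf_{n\ge m}G(n)/(n\ln n)$ and $\theta=6/\sqrt\omega$, so that $\theta\to0$. Take $m\ge32$ large enough that $\theta<1$. Set
$$q=1-\epsilon,\qquad N=m^7,\qquad K=\lfloor(1-\theta)Bq^{-m}\rfloor.$$
By (1), $Bq^{-m}\ge G(m)\to\infty$. Hence $Kq^m=(1-o(1))B$ and $B\ge m^{-m}$.

Draw independent sets $C_1,\dots,C_K\subseteq X=[N]$ as in Lemma 3. If the input has at least $m$ distinct entries and lies in some small $C_k$, the algorithm returns the first such $C_k$. Otherwise it returns $X$.

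2\) *Internal growth.* If $|S|<m$, then $\rho(S)=1$. If $|S|=n\ge m$, then $\rho(S)\le1+Z_S$, where $Z_S$ counts the indices $k$ with $|C_k\cap S|\ge m$. By Lemma 3 ii) and the definition of $B$,
$$\mathbb EZ_S\le(1-\theta)B\,W_{m,n}(\epsilon)\le(1-\theta)G(n).$$
Apply (3) with $t=\theta/2$, using $e^t-1\le t+t^2$:
$$\mathbb P\big(Z_S\ge G(n)-1\big)\le e^{1-\theta^2G(n)/4}\le e\,n^{-9n}.$$
There are at most $N^n\le n^{7n}$ sets of size $n$. Since $G$ is nondecreasing, $\tau\le G$ holds except with probability at most $e\sum_{n\ge m}n^{-2n}=O(m^{-2m})$.

3\) *Risk.* Let $F\in[0,1]$ be the probability that $R_m>\epsilon$ under the uniform measure, viewed as a function of $C_1,\dots,C_K$. The samples are distinct with probability at least $1-m^2/N$, and every small set has risk above $\epsilon$. Lemma 3 i) gives
$$\mathbb EF\ge\left(1-\frac{m^2}N\right)\left(1-e^{-(1-\frac1{2m})^2Kq^m}\right)\ge(1-o(1))(1-e^{-B}).$$
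The last step uses $1-e^{-aB}\ge a(1-e^{-B})$ for $a\in[0,1]$.

The exceptional outcomes of step 2 contribute $O(m^{-2m})$ to $\mathbb EF$. This is negligible compared with $1-e^{-B}\ge m^{-m}/2$. Hence some outcome has both $\tau\le G$ and $F\ge(1-o(1))(1-e^{-B})$. None of the error terms depends on $\epsilon$. □

### 5.2 Scenario programs with a prescribed risk

Suppose that, under some measure, $R_m>\epsilon_m$ almost surely for every $m$. Lemma 2 then forces
$$\tau(n)\ge V(n):=\max_{1\le m\le n}W_{m,n}(\epsilon_m).$$
For nonincreasing $(\epsilon_m)$, scenario programs meet this bound up to a polynomial factor.

**Theorem 3.** *Let $(\epsilon_m)_{m\ge1}$ be a nonincreasing sequence in $(0,1)$. There is a scenario program on $X=[0,1)$ such that $\tau(n)=O(n^2\ln n)\,V(n)$ and, under the Lebesgue measure, the risk exceeds $\epsilon_m$ on every input of length $m\ge1$.*

*Proof.* Let $N_m$ be the least power of two that is at least $32m^5/(1-\epsilon_1)$. Divide $[0,1)$ into $N_m$ equal half-open intervals, called *$m$-cells*. Each partition refines the previous one.

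1\) *One stage.* We claim that there is a finite family $\mathcal H_m$ of unions of $m$-cells, each with risk above $\epsilon_m$, with two properties:

- (a) Any $m$ or fewer $m$-cells lie in a common member of $\mathcal H_m$.
- (b) For $n\ge m$ and any collection of at most $n$ $m$-cells, at most $18n(\ln N_m)W_{m,n}(\epsilon_m)$ members contain $m$ or more cells of the collection.

Write $N=N_m$ and $q=1-\epsilon_m$, and identify the cells with $[N]$. Draw $K=\lceil8mq^{-m}\ln N\rceil$ independent sets as in Lemma 3 and keep the small ones. By Lemma 3 i), property (a) fails with probability at most $N^me^{-Kq^m/4}\le N^{-m}\le\frac1{32}$.

The bound in (b) increases with $n$, so it suffices to consider collections of exactly $n\ge m$ cells. Since $Kq^m\le9n\ln N$, Lemma 3 ii) bounds the expected count by $9n(\ln N)W_{m,n}(\epsilon_m)$. By (3) with $t=1$, and since $W_{m,n}\ge1$, a given collection violates (b) with probability at most $N^{-2n}$. Hence (b) fails with probability at most $\sum_{n\ge1}N^{-n}\le\frac1{31}$. This proves the claim.

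2\) *The program.* List the members of $\mathcal H_1,\mathcal H_2,\dots$ in this order. The cost of a decision is its first position in the list. By (a), an input of length $m$ has a feasible decision in $\mathcal H_m$. The output thus comes from a stage $k\le m$, and its risk exceeds $\epsilon_k\ge\epsilon_m$.

3\) *Internal growth.* Let $|S|\le n$, and consider a nonempty input from $S$. By (a), its output comes from a stage $k\le n$.

This input meets at least $k$ distinct $k$-cells. For $k=1$ this is clear. For $k\ge2$, no member of $\mathcal H_{k-1}$ contains the input, so by (a) it already meets at least $k$ distinct $(k-1)$-cells.

The output therefore contains at least $k$ of the $k$-cells that meet $S$. Summing (b) over $k\le n$, and adding one output for the empty input, gives $\rho(S)\le1+18n^2(\ln N_n)V(n)$. □

**Corollary 1.** *For every $b\in(1,2)$, some scenario program has $\beta=b$ and $r_\infty=b-1$.*

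*Proof.* Apply Theorem 3 with $\epsilon_m=b-1$, so that $r_\infty\ge b-1$. Since $W_{m,n}(b-1)\le\sum_j\binom nj(b-1)^j=b^n$, we have $\beta\le b$. Theorem 1 ii) forces equality in both. □

**Corollary 2.** *Let $g$ be positive and nondecreasing. Assume that $g(n)/n$ is nonincreasing and tends to zero, and that $g(n)/\ln n\to\infty$. Consider algorithms with $\ln\tau(n)\le(1+o(1))g(n)$.*

*i) Each of them satisfies $\Delta\big(m,(1+\eta)g(m)/m\big)\to0$ for all $\eta>0$.*

*ii) One of them is a scenario program whose risk, under a fixed measure, is at least $(1-o(1))g(m)/m$ on every input of length $m$.*

*Proof.* For i), let $\epsilon=(1+\eta)g(m)/m$ and $n=\lceil m/(1-\epsilon)\rceil=(1+o(1))m$. Then $g(n)\le ng(m)/m$, so Theorem 1 i) gives $\Delta(m,\epsilon)\le2e^{-(\eta-o(1))g(m)}$.

For ii), apply Theorem 3 with $\epsilon_m=1-e^{-g(m)/m}$. By (1), $V(n)\le\max_{m\le n}(1-\epsilon_m)^{-m}=e^{g(n)}$. □

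## 6 What does slow internal growth characterize?

Corollary 1 describes the worst algorithms with a given exponential growth. We now describe the best ones. For $b\in(1,2]$, let
$$h(b)=1-\frac{\ln b}{\ln\frac b{b-1}}.$$
Note that $0<h(b)<1$ for $b\in(1,2)$, and $h(2)=0$.

**Theorem 4.**

*i) If $A$ is set-based and $\gamma>1$, there is $\epsilon_0>0$ such that $D(\epsilon)\ge1-h(\gamma)\epsilon$ for all $\epsilon\in(0,\epsilon_0)$.*

*ii) For every $b\in(1,2)$, there is a scenario program with $\beta=\gamma=b$ and $D(\epsilon)\le1-h(b)\epsilon$ for all $\epsilon\in(0,1)$.*

The two consequences below settle Problem 2.

**Corollary 3.** *There are PAC scenario programs that do not have slow internal growth.*

*Proof.* The programs in Theorem 4 ii) have $\beta>1$, and $D(\epsilon)<1$ for every $\epsilon$. □

**Corollary 4.** *A set-based algorithm satisfies $D(\epsilon)\le1-\epsilon$ for all $\epsilon\in(0,1)$ if and only if $\gamma=1$. If it is also stable, this is equivalent to slow internal growth.*

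*Proof.* Use Theorem 1 iii), Theorem 4 i) with $h(\gamma)<1$, and Proposition 1. □

### Proof of Theorem 4

Both parts use a standard property of Poisson sampling. If $\mu$ is discrete and the number of samples is Poisson with mean $\lambda$, then the events "$x$ is not sampled" are independent and have probabilities $e^{-\lambda\mu(\{x\})}$.

*Proof of Theorem 4 i).* By Proposition 1, there is a sequence of finite sets $S$, with $n=|S|\to\infty$, each having at least $\gamma^{n-o(n)}$ closed subsets. All limits below are along this sequence.

Classify the nonempty closed subsets by their size and by one chosen element. There are at most $n^2$ classes. We thus find $x^\circ\in S$, an integer $k$, and a family $\mathcal F$ of at least $\gamma^{n-o(n)}$ closed subsets, each containing $x^\circ$ and omitting exactly $k$ elements of $S$. Since $|\mathcal F|\le\binom nk$ and $\gamma>1$, there is $\epsilon_0>0$ such that $k-1\ge2\epsilon_0n$ for all large $n$.

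Fix $\epsilon\in(0,\epsilon_0)$ and put $u=\epsilon/(k-1)$, so that $nu\le\frac12$. Let $\mu$ give mass $u$ to each element of $S\setminus\{x^\circ\}$ and the remaining mass to $x^\circ$. For every $T\in\mathcal F$, the decision $A(T)$ has risk $ku>\epsilon$.

Let $a=\ln\frac\gamma{\gamma-1}$, and draw a Poisson number of samples with mean $\lambda=a/u\ge2an$. Each element other than $x^\circ$ is sampled with probability $1-e^{-a}=1/\gamma$, and $x^\circ$ is sampled with at least this probability. The risk therefore exceeds $\epsilon$ with probability at least
$$|\mathcal F|\,\gamma^{-(n-k)}e^{-ak}\ge e^{-(a-\ln\gamma)k-o(n)}=e^{-h(\gamma)\epsilon\lambda-o(\lambda)}.\tag{4}$$
The equality uses $a-\ln\gamma=h(\gamma)a$ and $ak=\epsilon\lambda+a$.

Now let $d>D(\epsilon)$. There is a constant $\kappa$ with $\Delta(m,\epsilon)\le\kappa d^m$ for all $m\ge0$. Averaging over the Poisson sample size bounds the same probability by $\kappa e^{-(1-d)\lambda}$. Comparing with (4) as $\lambda\to\infty$ gives $1-d\le h(\gamma)\epsilon$. Let $d$ decrease to $D(\epsilon)$. □

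For part ii), fix $b\in(1,2)$ and write $h=h(b)$, $s=1-h$ and $y_*=1-1/b$. Then $0<s<1$ and
$$1-y_*=y_*^{\,s}=1/b.\tag{5}$$
We need a large family of sets that no product measure can favor too much. We obtain it by random coding.

**Lemma 4.** *There are $c>0$ and $\ell_0\ge1$ such that, for every $\ell\ge\ell_0$, some family $\mathcal C_\ell\subseteq2^{[\ell]}$ has the following properties.*

*i) It has at least $b^\ell/(16\ell)$ members, each of size at least $c\ell$.*

*ii) For all $y\in[0,1]^\ell$,*
$$\sum_{U\in\mathcal C_\ell}\ \prod_{i\in U}(1-y_i)\prod_{i\notin U}y_i^{\,s}\le4\ell.$$

*iii) Every $S\subseteq[\ell]$ contains at most $4\ell\,b^{|S|}$ members.*

*Proof.* Choose $w\in(0,1)$ with $1-w=ws\,y_*^{s-1}$. The concave function $y\mapsto(1-w)(1-y)+wy^s$ has zero derivative at $y_*$. By (5), its maximum on $[0,1]$ is $1/b$. Hence all points $(1-y,y^s)$ with $y\in[0,1]$ lie in the polygon
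$$Q=\{(u,v)\in[0,1]^2:(1-w)u+wv\le1/b\},$$
which has at most five vertices.

Draw $K=\lfloor b^\ell\rfloor$ independent sets $U_1,\dots,U_K\subseteq[\ell]$, each omitting every element independently with probability $w$. For $((u_i,v_i))_{i\in[\ell]}\in Q^\ell$, put
$$Z=\sum_{k=1}^K\ \prod_{i\in U_k}u_i\prod_{i\notin U_k}v_i.$$
At a fixed point of $Q^\ell$, this is a sum of independent $[0,1]$-valued variables with $\mathbb EZ\le Kb^{-\ell}\le1$. By (3), $\mathbb P(Z\ge4\ell)\le e^{e-1-4\ell}$.

The function $Z$ is linear in each pair $(u_i,v_i)$. Its maximum on $Q^\ell$ is thus attained at one of at most $5^\ell$ tuples of vertices. Since $5<e^4$, with probability tending to one we have $Z\le4\ell$ on all of $Q^\ell$.

Let $c=(1-w)/2$. The expected fraction of indices $k$ with $|U_k|<c\ell$ tends to zero. By Markov's inequality, this fraction is at most $\frac12$ with probability tending to one.

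For large $\ell$, fix an outcome with both properties. Let $\mathcal C_\ell$ consist of the distinct sets $U_k$ of size at least $c\ell$. Then ii) holds.

Evaluate $Z$ at $(u_i,v_i)=(1,0)$ for $i\in U$ and $(0,1)$ for $i\notin U$. This shows that no set $U$ is drawn more than $4\ell$ times. Hence $|\mathcal C_\ell|\ge K/(8\ell)\ge b^\ell/(16\ell)$, which proves i).

For iii), apply ii) with $y_i=y_*$ on $S$ and $y_i=1$ elsewhere. By (5), each member contained in $S$ contributes $b^{-|S|}$. □

*Proof of Theorem 4 ii).* 1) *The program.* Let $X$ be the disjoint union of blocks $X_\ell$ of size $\ell$, for $\ell\ge\ell_0$. View $\mathcal C_\ell$ as a family of subsets of $X_\ell$. For finite $T\subseteq X$, define
$$L(T)=\min\{\ell\ge\ell_0:T\cap X_\ell\notin\mathcal C_\ell\},\qquad A(T)=T\cup\bigcup_{\ell>L(T)}X_\ell.$$
Each block $X_\ell$ with $\ell<L(T)$ contains at least $c\ell$ elements of $T$. Hence there are integers $L_n=O(\sqrt n)$ such that $L(T)\le L_n$ whenever $|T|\le n$. Put
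$$H_n=\sum_{L=\ell_0}^{L_n}2^L\prod_{\ell=\ell_0}^{L-1}4\ell=e^{O(\sqrt n\ln n)}.$$

To see that $A$ is a scenario program, enumerate $X$ block by block as $z_1,z_2,\dots$. Take the outputs of $A$ as decisions, and give $C$ the cost $\sum_{z_i\in C}3^{-i}$. Of two distinct decisions, the one containing the first element on which they differ is strictly more expensive.

Let $C=A(T')$ contain $T$, and let $L=\min\{L(T),L(T')\}$. On the blocks up to $L$, the set $A(T)$ coincides with $T$, and $C$ coincides with $T'$. If $T$ and $T'$ agree on these blocks, then $L(T)=L(T')$ and $C=A(T)$. Otherwise, since $C\supseteq T$, the first difference belongs to $C$. Thus $A(T)$ is the cheapest decision containing $T$.

2\) *Internal growth.* The output is determined by $L=L(T)$ and the sets $T\cap X_\ell$ for $\ell\le L$. Let $T\subseteq S$ with $|S|\le n$. By Lemma 4 iii), there are at most $4\ell\,b^{|S\cap X_\ell|}$ choices in each block $\ell<L$. There are at most $2^L$ choices in block $L$. Hence $\tau(n)\le H_nb^n$.

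Conversely, let $S=X_{\ell_0}\cup\dots\cup X_L$, of size $n\sim L^2/2$. Choosing a member of $\mathcal C_\ell$ in each of these blocks gives a closed subset of $S$. By Lemma 4 i), there are at least $b^n/(16L)^L=b^{n-o(n)}$ such choices. Therefore $\beta=\gamma=b$.

3\) *Risk.* Fix any probability measure $\mu$ on $X$. Draw $M$ samples, where $M$ is Poisson with mean $\lambda$. Let $T$ be the sampled set, let $R$ be the risk of $A(T)$, and put $y_x=e^{-\lambda\mu(\{x\})}$. On the event $L(T)=L$,
$$e^{h\lambda R}=\prod_{\ell=\ell_0}^{L}\ \prod_{x\in X_\ell\setminus T}y_x^{-h}.$$
The blocks are independent, so $\mathbb E\big[e^{h\lambda R}\mathbf 1[L(T)=L]\big]$ factors over them. Since $s=1-h$, the factor of a block $\ell<L$ is the sum in Lemma 4 ii), and is at most $4\ell$. The factor of block $L$ is the corresponding sum over $U\notin\mathcal C_L$, which has at most $2^L$ terms, each at most one.

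On the event $M=m$, we have $L(T)\le L_m$. Summing over $L\le L_m$ gives
$$e^{-\lambda}\frac{\lambda^m}{m!}\;e^{h\lambda\epsilon}\;\mathbb P(R_m>\epsilon)\le H_m.$$
Choose $\lambda=m/(1-h\epsilon)$ and use $m!\le e\sqrt m\,(m/e)^m$. Since $\mu$ was arbitrary,
$$\Delta(m,\epsilon)\le e\sqrt m\,H_m\,(1-h\epsilon)^m.$$
As $H_m=e^{o(m)}$, this gives $D(\epsilon)\le1-h\epsilon$. □

## 7 Illustrative examples

### 7.1 Bounded closed growth with exponential internal growth

**Example 1.** Let $X=\mathbb N\times\{0,1\}$ and $X_0=\mathbb N\times\{0\}$. If $T\subseteq X_0$, let $A(T)=X\setminus\{(i,1):(i,0)\in T\}$. Otherwise, let $A(T)=X$. ◁

On $S=[n]\times\{0,1\}$, the subsets of $S\cap X_0$ give distinct patterns, so $\tau(2n)\ge2^n$. The criterion of Berger and Jungers does not apply. However, for any finite $S$, only $S$ and $S\cap X_0$ can be closed, so $\phi(n)\le2$. Theorem 1 iii) gives $D(\epsilon)\le1-\epsilon$. Thus the condition $\gamma=1$ is strictly weaker than slow internal growth.

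### 7.2 Two-stage scenario optimization revisited

For their two-stage program, Berger & Jungers (2026, Example 9 and Proposition 6) show that $\ln\tau(n)\le\kappa\sqrt n$ with $\kappa=2\sqrt2\ln2$. At a fixed confidence level and as $\epsilon\to0$, this estimate yields the following sample sizes.

| Confidence bound | Leading term of the sample size |
|---|---|
| Berger & Jungers (2026, Theorem 1) | $32\,\kappa^2/\epsilon^2$ |
| Formula of Komlós et al. (1992), with $\tau$ in place of $\Pi$ and the best $n$ | about $4.15\,\kappa^2/\epsilon^2$ |
| Theorem 1 i) | $\kappa^2/\epsilon^2$ |

The middle constant is the numerical minimum of $t\big/\big((t-1)\ln\frac t{t-1}\big)^2$ over $t=n/m>1$. By Corollary 2, this growth estimate cannot yield a constant below $1$, even for scenario programs.

For $\epsilon=0.05$ and confidence $0.95$, the original bound requires more than $49{,}000$ samples. Theorem 1 i) gives the same guarantee with $1{,}700$.

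## 8 Conclusion

We have identified the best confidence bound that follows from the internal growth function, and the best bound on the limiting risk, namely $\beta-1$. For stable set-based algorithms, slow internal growth characterizes the inequality $D(\epsilon)\le1-\epsilon$. It does not characterize PAC: for every $\beta\in(1,2)$, Corollary 1 gives a scenario program that is not PAC, while Theorem 4 gives one that is.

Some questions remain. Theorem 2 does not cover growth bounds of order $n\ln n$ or less, and for scenario programs we prove optimality only in the weaker sense of Theorem 3. The converse in Theorem 4 i) assumes a set-based algorithm. Finally, we have not given a combinatorial characterization of PAC itself; our examples show that it cannot be expressed through $\beta$ or $\gamma$.
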